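\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\scal}[2]{\left\langle #1,\,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the convergence of level-sets in total variation regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

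\begin{abstract}
We give a short proof of the theorem of Iglesias and Mercier on Hausdorff convergence of level-sets in total variation regularization, in every dimension, for measurements in Banach spaces and with the same parameter choice. A monotonicity inequality replaces the analysis of the dual problem. A single estimate, obtained by cutting a level-set along a distance function, then gives both the compact support of the minimizers and the convergence. For Dirichlet boundary conditions, the proof needs no regularity of the domain.
\end{abstract}

\section{Introduction}
Under the source condition of Burger and Osher \cite{BurOsh04}, total variation regularization recovers shapes uniformly: almost every level-set of the regularized solutions converges in Hausdorff distance as the noise and the regularization parameter tend to zero. This was proved by Chambolle, Duval, Peyr\'e and Poon \cite{CDPP17} for denoising in the plane, and by Iglesias, Mercier and Scherzer \cite{IMS18} for planar linear inverse problems. Iglesias and Mercier \cite[Thms.\ 2 and 3]{IM20} extended it to all dimensions and to measurements in Banach spaces. Our aim is to give a simpler proof of their result.

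The proofs in these three papers follow one scheme. The Fenchel dual problem is solved without noise, its solutions are shown to converge to a certificate of minimal norm, and the noise is handled through the stability of a projection, which in \cite{IM20} is a generalized projection in a Banach space. This leads to uniform density estimates at boundary points. To control the level-sets at infinity, one decomposes them into indecomposable components and bounds the volume, diameter and position of each. Finally, the density estimates turn convergence in measure into Hausdorff convergence; a corrected account of this last step is in \cite[Sec.\ 2]{IM21}. The later treatments known to us, such as \cite[Secs.\ 2.2 and 3.1]{BIM23} and \cite[Secs.\ 2.4 and 2.5]{DDP23}, rely on the same scheme.

We use two estimates instead. The first compares the optimality condition of the noisy problem directly with its weak limit, so that the dual problem, the noiseless solutions and the projections are not needed. The second bounds how far a level-set $E$ can extend from an \emph{arbitrary} set $F$ in terms of $|E\setminus F|$. Taking for $F$ another level-set gives Hausdorff convergence, and taking a large ball gives the compact support. Neither a decomposition into components nor a separate passage through uniform density estimates remains.

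Both arguments have classical models. The first adapts the monotonicity method used by Browder \cite{Bro66} for regularized variational inequalities. The second is the differential inequality behind the usual density estimates, with the distance to a set in place of the distance to a point, as in Almgren's truncation lemma (\cite{Alm76}, see \cite[Lem.\ 29.12]{Mag12}). Our contribution is to show that these two arguments suffice, with no loss in the constants. Both are proved in full below.

The setting is that of \cite{IM20}. Let $d\gs2$, $1<q\ls d/(d-1)$ and $\sigma>1$, and denote conjugate exponents by primes, so that $d\ls q'<\infty$. We study minimizers $u_n$ of
\begin{equation}\label{eq:P}
\inf_{u\in L^q(\Omega)}\ \frac1\sigma\|Au-f-w_n\|_Y^\sigma+\alpha_n\TV(u),\qquad \alpha_n\to0^+.\tag{$P_n$}
\end{equation}
Here $A:L^q(\Omega)\to Y$ is a nonzero bounded linear operator and $f,w_n\in Y$. The Banach space $Y$ is locally uniformly convex, and $Y^\ast$ is uniformly convex of power type $\tau\ls\sigma'$. The main case is $\Omega=\R^d$, but we allow any measurable $\Omega\subseteq\R^d$. Functions on $\Omega$ are extended by zero, and their total variation and level-sets are taken in $\R^d$.

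\subsection{Preliminaries}
\paragraph{Powers of the norm.}
Set $\psi=\|\cdot\|_Y^\sigma/\sigma$ and $\phi=\|\cdot\|_{Y^\ast}^{\sigma'}/\sigma'$. The assumptions on $Y$ enter only through the following textbook facts (\cite[Ch.\ 2]{SKHK12}, \cite[Thm.\ 5.4.6]{BV10}). The space $Y$ is reflexive. The functions $\psi$ and $\phi$ are G\^ateaux differentiable, their derivatives $\nabla\psi:Y\to Y^\ast$ and $\nabla\phi:Y^\ast\to Y$ are inverse to each other, and
\begin{equation}\label{eq:norms}
\|\nabla\phi(p)\|=\|p\|^{\sigma'-1},\qquad \scal{p}{\nabla\phi(p)}=\|p\|^{\sigma'}.
\end{equation}
Moreover, $\phi$ is uniformly convex. Its modulus $\delta:(0,\infty)\to(0,\infty)$ is the largest nondecreasing function such that, for $p\neq\tilde p$ and $0<h<1$,
\[\phi\big((1-h)p+h\tilde p\big)\ls(1-h)\phi(p)+h\phi(\tilde p)-h(1-h)\,\delta(\|\tilde p-p\|).\]
Differentiating at $h=0$ gives $\scal{\tilde p-p}{\nabla\phi(p)}\ls\phi(\tilde p)-\phi(p)-\delta(\|\tilde p-p\|)$. Adding the same inequality with $p$ and $\tilde p$ exchanged, we find
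\begin{equation}\label{eq:slope}
\scal{e}{\nabla\phi(p+te)-\nabla\phi(p)}\gs\mu(t):=\frac{2\delta(t)}{t}>0\qquad\text{for }\|e\|=1,\ t>0.
\end{equation}

\paragraph{Total variation and distances between sets.}
For $u\in L^1_\loc(\R^d)$ we write $\TV(u)=|Du|(\R^d)\in[0,\infty]$, and $\per(E)=\TV(1_E)$. We use these standard properties \cite[Ch.\ 3]{AFP00}, \cite[Thm.\ 14.1]{Mag12}:
\begin{itemize}
\item $\TV$ is lower semicontinuous in $L^1_\loc$, and a sequence bounded in $L^1_\loc$ with bounded total variation has a subsequence converging in $L^1_\loc$;
\item the coarea formula $\TV(u)=\int_\R\per(\{u>s\})\dd s$;
\item the product rule $D(\zeta u)=\zeta Du+u\nabla\zeta\dd x$, for $\zeta$ Lipschitz and $\TV(u)<\infty$;
\item the Sobolev inequality $\|u\|_{L^{d/(d-1)}}\ls C_d\TV(u)$ for $u\in L^q(\R^d)$, and the isoperimetric inequality
\begin{equation}\label{eq:isop}
\per(G)\gs\Theta_d|G|^{\frac{d-1}{d}}\quad\text{for }|G|<\infty,\qquad\Theta_d:=d\,|B(0,1)|^{\frac1d}.
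\end{equation}
\end{itemize}
Level-sets are defined up to null sets. When measuring distances, we represent each measurable set by its points of Lebesgue density one.
\begin{definition}
The Hausdorff distance between $E,F\subseteq\R^d$ is
\[d_H(E,F)=\max\Big\{\sup_{x\in E}\dist(x,F),\ \sup_{x\in F}\dist(x,E)\Big\},\]
with the conventions $\dist(x,\emptyset)=\infty$ and $\sup\emptyset=0$.
\end{definition}

\paragraph{Source condition and parameter choice.}
For $u\in L^q(\Omega)$ and $v\in L^{q'}(\Omega)$, we write $v\in\partial\TV(u)$ if $\TV(z)\gs\TV(u)+\int v\,(z-u)$ for all $z\in L^q(\Omega)$. The source condition asks for a pair $(u,p)\in L^q(\Omega)\times Y^\ast$ with
\begin{equation}\label{eq:source}
Au=f\quad\text{and}\quad A^\ast p\in\partial\TV(u).
\end{equation}
For such a pair $\TV(z)\gs\TV(u)+\scal{p}{Az-f}$, so $u$ has minimal total variation among the solutions of $Au=f$. In the notation of \eqref{eq:slope}, the parameter choice of \cite{IM20} reads
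\begin{equation}\label{eq:choice}
\frac{\|w_n\|_Y}{\lambda_n}\ls\mu(\rho),\qquad\text{where }\lambda_n:=\alpha_n^{\frac1{\sigma-1}},\quad\rho:=\frac{\eta}{\|A^\ast\|},\quad 0<\eta<\Theta_d.
\end{equation}

\subsection{Organization of the paper}
Section \ref{sec:subgrad} contains the monotonicity argument. In Section \ref{sec:conv} we prove the geometric estimate and deduce the convergence of level-sets when the minimizers have a common compact support. Section \ref{sec:infinity} removes this assumption for $q=d/(d-1)$, and Section \ref{sec:bc} discusses boundary conditions.

\section{Convergence of minimizers and their subgradients}\label{sec:subgrad}
We first show that, along a subsequence, the subgradients given by the optimality condition end up within distance $\eta$ of a fixed function.

\begin{prop}\label{prop:subgrad}
Assume \eqref{eq:source} and \eqref{eq:choice}, and that either $q=d/(d-1)$ or the $u_n$ have a common compact support. Then every subsequence of $(u_n)$ has a further subsequence converging in $L^1_\loc$ and almost everywhere to a solution $u^\dag$ of $Au=f$ of minimal total variation, and for which there are $v_n\in\partial\TV(u_n)$ and $v^\dag\in\partial\TV(u^\dag)$ with
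\begin{equation}\label{eq:close}
\limsup_{n\to\infty}\|v_n-v^\dag\|_{L^{q'}}\ls\eta.
\end{equation}
\end{prop}
\begin{proof}
Let $p_n:=\alpha_n^{-1}\nabla\psi(f+w_n-Au_n)$. The first-order optimality condition for \eqref{eq:P} and the $(\sigma-1)$-homogeneity of $\nabla\psi$ give
\begin{equation}\label{eq:opt}
v_n:=A^\ast p_n\in\partial\TV(u_n),\qquad Au_n-f=w_n-\lambda_n\nabla\phi(p_n).
\end{equation}
For \emph{any} pair $(u,p)$ satisfying \eqref{eq:source}, adding the subgradient inequalities at $u$ and $u_n$ yields $\scal{p_n-p}{Au_n-f}\gs0$. By \eqref{eq:opt} and \eqref{eq:choice}, this implies
\begin{equation}\label{eq:mono}
\scal{p_n-p}{\nabla\phi(p_n)}\ls\mu(\rho)\,\|p_n-p\|.
\end{equation}

By \eqref{eq:norms} the left side is at least $\|p_n\|^{\sigma'}-\|p\|\|p_n\|^{\sigma'-1}$, so $(p_n)$ is bounded. Hence $Au_n\to f$ strongly by \eqref{eq:opt}, and $\TV(u_n)\ls\scal{p_n}{Au_n}$ is bounded. The Sobolev inequality then bounds $(u_n)$ in $L^{d/(d-1)}$, and therefore in $L^q$ under either hypothesis. Along a subsequence, $p_n\rightharpoonup p^\dag$ in $Y^\ast$, and $u_n\to u^\dag$ weakly in $L^q(\Omega)$, in $L^1_\loc$ and almost everywhere. Then $Au^\dag=f$, and passing to the limit in
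\[\TV(z)\gs\TV(u_n)+\scal{p_n}{Az-Au_n}\]
shows that $v^\dag:=A^\ast p^\dag\in\partial\TV(u^\dag)$. Thus $(u^\dag,p^\dag)$ satisfies \eqref{eq:source}, and \eqref{eq:mono} holds with $p=p^\dag$.

Suppose that $\|p_n-p^\dag\|\gs\rho+\eps$ for some $\eps>0$ and infinitely many $n$. Along these, the unit vectors $e_n:=(p_n-p^\dag)/\|p_n-p^\dag\|$ tend weakly to zero. By \eqref{eq:slope}, the increasing function $t\mapsto\scal{e_n}{\nabla\phi(p^\dag+te_n)}$ gains at least $\mu(\rho)$ on $[0,\rho]$ and at least $\mu(\eps)$ on $[\rho,\rho+\eps]$. With \eqref{eq:mono} we obtain
\[\mu(\rho)\gs\scal{e_n}{\nabla\phi(p_n)}\gs\scal{e_n}{\nabla\phi(p^\dag)}+\mu(\rho)+\mu(\eps)\longrightarrow\mu(\rho)+\mu(\eps),\]
a contradiction. Hence $\limsup\|p_n-p^\dag\|\ls\rho$, and applying $A^\ast$ gives \eqref{eq:close}.
\end{proof}

In the noiseless Hilbert case, the fact that weak limits of $(p_n)$ satisfy the source condition appears in \cite[Prop.\ 3]{IMS18}.

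\section{Convergence of level-sets under a common compact support}\label{sec:conv}
We need the following minimality property of level-sets. It is known from \cite[Prop.\ 3]{CDPP17}, whose short proof we include in our setting.

\begin{lemma}\label{lem:level}
Let $v\in\partial\TV(u)$, $s\neq0$ and $E=\{u>s\}$. Then $\per(E)<\infty$, and
\begin{equation}\label{eq:level}
\per(E)\ls\per(E\setminus G)+\int_Gv\qquad\text{for all }G\subseteq E\cap\Omega\text{ with }|G|<\infty.
\end{equation}
\end{lemma}
\begin{proof}
Testing the subgradient inequality with $0$ and with $u+z$ gives $\TV(u)\ls\int vu$ and $\int vz\ls\TV(z)$ for all $z\in L^q(\Omega)$. Put $\chi_t=1_{\{u>t\}}$ for $t>0$ and $\chi_t=1_{\{u>t\}}-1$ for $t<0$, so that $\chi_t\in L^q(\Omega)$ and $u=\int_\R\chi_t\dd t$. By the coarea formula and Fubini's theorem,
\[\int_\R\Big(\TV(\chi_t)-\int v\chi_t\Big)\dd t=\TV(u)-\int vu\ls0.\]
The integrand is nonnegative, so it vanishes for almost every $t$. As $t\downarrow s$ through such values, $\chi_t\to\chi_s$ in $L^q$, and lower semicontinuity gives $\per(E)\ls\int v\chi_s<\infty$. Finally,
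\[\int v\chi_s-\int_Gv\ls\TV(\chi_s-1_G)=\per(E\setminus G).\qedhere\]
\end{proof}

The next lemma is our only geometric estimate. No regularity of $F$ is required.

\begin{lemma}\label{lem:cut}
Let $v\in\partial\TV(u)$, $s\neq0$ and $E=\{u>s\}$. Let $F\subseteq\R^d$ be measurable and such that $E\setminus F$ has finite measure and is contained in $\Omega$ up to a null set. If $\|v\|_{L^d(E\setminus F)}\ls\theta<\Theta_d$, then
\begin{equation}\label{eq:cut}
\sup_{x\in E}\dist(x,F)\ls\frac{2d}{\Theta_d-\theta}\,|E\setminus F|^{\frac1d}.
\end{equation}
\end{lemma}
\begin{proof}
For $t\gs0$ let $G_t:=\{x\in E\mid\dist(x,F)>t\}\subseteq E\setminus F$. The function $m(t):=|G_t|$ is finite and nonincreasing. For $h>0$, the product rule with the cutoff $\zeta=\min\{1,(\dist(\cdot,F)-t)^+/h\}$ gives
\[\TV(\zeta1_E)+\TV\big((1-\zeta)1_E\big)\ls\per(E)+2\int_E|\nabla\zeta|\ls\per(E)+2\,\frac{m(t)-m(t+h)}{h}.\]
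Letting $h\to0$ and using lower semicontinuity, we get for almost every $t$
\[\per(G_t)+\per(E\setminus G_t)\ls\per(E)-2m'(t).\]
We combine this with \eqref{eq:level}, the isoperimetric inequality and H\"older's inequality:
\begin{equation}\label{eq:ode}
\Theta_d\,m(t)^{\frac{d-1}d}\ls\per(G_t)\ls\int_{G_t}v-2m'(t)\ls\theta\,m(t)^{\frac{d-1}d}-2m'(t).
\end{equation}
Now let $x\in E$ and $0<T<\dist(x,F)$. Since $x$ is a density point of $E$, we have $m>0$ on $[0,T]$, and \eqref{eq:ode} says that $-(m^{1/d})'\gs(\Theta_d-\theta)/(2d)$ almost everywhere on this interval. As $m^{1/d}$ is nonincreasing,
\[\frac{\Theta_d-\theta}{2d}\,T\ls m(0)^{\frac1d}-m(T)^{\frac1d}\ls|E\setminus F|^{\frac1d},\]
which proves \eqref{eq:cut}. The argument includes the case $F=\emptyset$, where $\zeta\equiv1$ and the conclusion is that $E=\emptyset$.
\end{proof}

We can now prove \cite[Thm.\ 2]{IM20}. As in \cite[Prop.\ 5]{IM20}, the function $u^\dag$ is the limit of the minimizers, taken along a subsequence if the solution of minimal total variation is not unique.

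\begin{theorem}\label{thm:compact}
Assume \eqref{eq:source} and \eqref{eq:choice}, and let $u_n$ be minimizers of \eqref{eq:P} with a common compact support. Then a subsequence of $(u_n)$ converges in $L^1_\loc$ to a solution $u^\dag$ of $Au=f$ of minimal total variation, and the whole sequence does if this solution is unique. Along any subsequence converging to $u^\dag$,
\[d_H\big(\{u_n>s\},\{u^\dag>s\}\big)\longrightarrow0\]
for every $s\neq0$ with $|\{u^\dag=s\}|=0$, and hence for all but countably many $s\in\R$.
\end{theorem}
\begin{proof}
The first assertion follows from Proposition \ref{prop:subgrad}. For the second, it is enough that every subsequence has a further one along which the distance tends to zero, so we may assume the conclusions of that proposition.

Write $E_n=\{u_n>s\}$, $E=\{u^\dag>s\}$ and $D_n=E_n\Delta E$. If $K$ is the common compact support, then $u_n=u^\dag=0$ outside $K\cap\Omega$, so $D_n\subseteq K\cap\Omega$ up to a null set. Moreover, $1_{D_n}\to0$ almost everywhere because $|\{u^\dag=s\}|=0$. By dominated convergence, $|D_n|\to0$ and $\|v^\dag\|_{L^{q'}(D_n)}\to0$.

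Fix $\theta\in(\eta,\Theta_d)$. Since $q'\gs d$, we have $\|\cdot\|_{L^d(D_n)}\ls\|\cdot\|_{L^{q'}(D_n)}$ once $|D_n|\ls1$. By \eqref{eq:close}, both $\|v^\dag\|_{L^d(D_n)}$ and $\|v_n\|_{L^d(D_n)}$ are therefore at most $\theta$ for large $n$. Lemma \ref{lem:cut}, applied to $E_n$ with $F=E$ and to $E$ with $F=E_n$, gives
\[d_H(E_n,E)\ls\frac{2d}{\Theta_d-\theta}\,|D_n|^{\frac1d}\longrightarrow0.\qedhere\]
\end{proof}

\begin{remark}
For $\Omega=\R^d$, $x\in\overline E$ and $F=\R^d\setminus B(x,r)$, Lemma \ref{lem:cut} says that $|E\cap B(x,r)|\gs\big((\Theta_d-\theta)r/(2d)\big)^d$ whenever $\|v\|_{L^d(B(x,r))}\ls\theta$. This is the density bound behind \cite[Thm.\ 1]{IM20}. The freedom to choose $F$ adds nothing to the length of its proof.
\end{remark}

\section{Behavior at infinity in the critical case}\label{sec:infinity}
For the critical exponent, one more application of Lemma \ref{lem:cut} provides the common compact support. This proves \cite[Thm.\ 3]{IM20}.

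\begin{theorem}\label{thm:critical}
If $q=d/(d-1)$, Theorem \ref{thm:compact} holds without the assumption of a common compact support.
\end{theorem}
\begin{proof}
As before, we may pass to a subsequence given by Proposition \ref{prop:subgrad}, now with $q'=d$. Fix $\theta\in(\eta,\Theta_d)$ and a ball $B$ with $\|v^\dag\|_{L^d(\R^d\setminus B)}<\theta-\eta$. By \eqref{eq:close}, after discarding finitely many terms,
\[\|v_n\|_{L^d(\R^d\setminus B)}\ls\theta\quad\text{for all }n,\qquad M:=\sup_n\|v_n\|_{L^1(B)}<\infty.\]
For $s>0$, the set $E=\{u_n>s\}\subseteq\Omega$ has finite measure. From \eqref{eq:isop} and \eqref{eq:level} with $G=E$ we get
\[\Theta_d|E|^{\frac{d-1}d}\ls\per(E)\ls\int_Ev_n\ls M+\theta|E|^{\frac{d-1}d},\]
so $|E|$ is bounded independently of $n$ and $s$. Lemma \ref{lem:cut} with $F=B$ then places all these sets in one ball. The same holds for $-u_n$, which has the subgradient $-v_n$. Hence the $u_n$ have a common compact support, and Theorem \ref{thm:compact} applies.
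\end{proof}

\begin{remark}
The boundaries $\partial E=\operatorname{supp}D1_E$ of the level-sets converge too. Outside a countable set of values of $s$, all the sets $\{u_n=s\}$ and $\{u^\dag=s\}$ are null, and the theorems applied to $-u_n$ give the convergence of the complements $\{u_n\ls s\}$. One concludes with the elementary inequality $d_H(\partial E,\partial F)\ls\max\{d_H(E,F),d_H(E^c,F^c)\}$ of \cite[Prop.\ 2.6]{IM21}.
\end{remark}

\section{Remarks on boundary conditions}\label{sec:bc}
The proof also covers the three variants considered in \cite[Sec.\ 6]{IM20}.

\paragraph{Dirichlet conditions.}
This case is contained in Theorems \ref{thm:compact} and \ref{thm:critical}, where $\Omega$ is any measurable set. If $\Omega$ is bounded, the compact support is automatic and every $1<q\ls d/(d-1)$ is allowed. In \cite{IMS18,IM20} the domain must have a variational curvature controlled in $L^d(\R^d\setminus\Omega)$, which excludes reentrant corners in the plane \cite[Rem.\ 7]{BIM23}. That assumption serves to compare level-sets with balls crossing $\partial\Omega$. It is unnecessary here, because all the sets $G_t$ that we remove lie in $\Omega$.

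\paragraph{Neumann conditions.}
Let $\Omega$ be a bounded connected Lipschitz domain, and take total variations, perimeters and level-sets relative to $\Omega$. Let $C_\Omega$ be the constant in the Poincar\'e--Sobolev inequality $\|u-\bar u\|_{L^{d/(d-1)}(\Omega)}\ls C_\Omega\TV(u;\Omega)$, where $\bar u$ is the mean of $u$. Then Theorem \ref{thm:compact} holds with $\eta<1/C_\Omega$ in \eqref{eq:choice}, as in \cite[Thm.\ 2]{IMS18}. If $A1=0$, constants can be added freely to minimizers, and we choose the $u_n$ with bounded means.

Two points of the proof change. In Proposition \ref{prop:subgrad}, the bound on $\TV(u_n;\Omega)$ controls only $u_n-\bar u_n$. But then $\bar u_nA1=Au_n-A(u_n-\bar u_n)$ is bounded, so the means are bounded also when $A1\neq0$. In Lemma \ref{lem:cut}, we replace \eqref{eq:isop} by the Poincar\'e--Sobolev inequality for $1_G$, which gives
\[\per(G;\Omega)\gs\frac1{C_\Omega}\Big(1-\frac{|G|}{|\Omega|}\Big)|G|^{\frac{d-1}d}.\]
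In Theorem \ref{thm:compact} this is used only for $G\subseteq D_n$, and $|D_n|\to0$. For large $n$, any fixed number in $(\eta,1/C_\Omega)$ can therefore take the place of $\Theta_d$.

\paragraph{Periodic conditions.}
On the flat torus $\R^d/\mathbb Z^d$, the total variation dominates the variation in the open unit cube, so the Poincar\'e--Sobolev inequality holds with the constant of the cube. The Neumann argument then applies, with distances measured on the torus.

\end{document}
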